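\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\tC}{\widetilde{\mathcal C}}
\newcommand{\DD}{\mathcal D}
\newcommand{\JJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Near}{\mathsf T}
\newcommand{\Far}{\mathsf F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bh}{\mathbf h}
\newcommand{\Id}{\mathrm{Id}}
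\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\risk}{\mathcal R}

\title{Optimal Estimation of Long-Range Covariance Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate, in operator norm, for estimating the covariance operator $\CC$ of a Gaussian process on $[0,1]^d$ whose correlations decay slowly but vary smoothly away from the diagonal. The kernel has lengthscale $\lambda$, decays like $|x-y|^{-d-\alpha}$ with $\alpha>-d$, and has off-diagonal smoothness $s\ge0$ with $\alpha+s>0$. Neither stationarity nor integrable tails are assumed. Let $r=\lambda^{-d}$. For small $\lambda$, a sufficiently large class constant and $\log r\le N\le r$ samples, the optimal relative error is of order $N^{-(\alpha+s)/(2\alpha+2s+d)}+\sqrt{\log r/N}$ if $\alpha>0$, of order $\min\{1,\sqrt{\log r}\,N^{-s/(2s+d)}\}$ if $\alpha=0$, and of order $N^{-s/(2s+d+\alpha)}$ if $\alpha<0$. The upper bounds come from localizing each scale separately, with radii that depend on $(\alpha,s,\lambda)$. In the critical case $\alpha=0$ of Calder\'on--Zygmund kernels, the sample complexity is $(\log r)^{1+d/(2s)}$. We prove a statistical $T(1)$ theorem: if the single function $\CC1$ is known, as it is for fields with conserved mass, then $O(\log r)$ samples suffice. By contrast, estimators that treat each pair of points separately, including tapering and thresholding with deterministic tuning, need polynomially many samples in $r$ when $\alpha\le0$.
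\end{abstract}

\section{Introduction}

Ensemble methods in the geosciences estimate covariances with a vast number of degrees of freedom from a few dozen samples. The usual explanation is that correlations decay with distance, so that distant entries of the sample covariance may be discarded. Al-Ghattas, Chen, Sanz-Alonso and Waniorek \cite{ACSW} turned this explanation into a minimax theory for covariance operators. If the kernel has mass $m^{-\alpha}$ beyond $m$ correlation lengths, then tapering achieves the relative error
\begin{equation}\label{eq:banded}
N^{-\frac{\alpha}{2\alpha+d}}+\sqrt{\frac{\log r}{N}},
\end{equation}
where $r$ is the effective dimension, and this is optimal for $\log r<N\le r$. The rate degenerates as $\alpha\downarrow0$, and the theory does not apply to tails that are not integrable.

Such tails are common. They are built into the Cauchy covariance family \cite{GS}. Incompressibility and conservation laws produce correlations of the borderline order $|x-y|^{-d}$ \cite{Saffman,GLMS}. In these examples the far field is not small, but it is smooth: at distance $t$ from the diagonal, the kernel varies on the scale $t$. This raises the question of whether decay is really what makes a covariance operator learnable from few samples.

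We show that decay is not needed, and we find the optimal rate for every power law from rapid decay to long memory. Table \ref{tab} summarizes the results. When the tails are integrable, off-diagonal smoothness $s$ adds to the decay exponent in \eqref{eq:banded}. Under long memory, the error does not depend on the lengthscale at all. At the boundary between the two regimes, every scale contributes equally and the logarithm multiplies the nonparametric rate. This makes the sample complexity superlogarithmic. The cause is the single function $\CC1$, the covariance between the field and its spatial integral. Once that function is known, a logarithmic number of samples is again enough.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Regime & Minimax relative error & Pointwise estimators\\
\midrule
$\alpha>0$ & $N^{-\frac{\alpha+s}{2(\alpha+s)+d}}+\sqrt{\log r/N}$ & $\gtrsim N^{-\frac{\alpha}{2\alpha+d}}$\\
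$\alpha=0$ & $\min\{1,\sqrt{\log r}\,N^{-\frac{s}{2s+d}}\}$ & $\gtrsim1$\\
$\alpha=0$ and $\CC1=0$ & $\sqrt{\log N}\,N^{-\frac{s}{2s+d}}+\sqrt{\log r/N}$ & \\
$-d<\alpha<0$ & $N^{-\frac{s}{2s+d+\alpha}}$ & $\gtrsim1$ if $N\le\lambda^{-(d+\alpha)}$\\
\bottomrule
\end{tabular}
\caption{Rates under Assumption \ref{ass}, for $r=\lambda^{-d}$ large, $M$ large enough and $\log r\le N\le r$.}\label{tab}
\end{table}

\subsection{Related work}

\subsubsection{Covariance estimation: Unstructured and banded settings}
For Gaussian data, the sample covariance has relative error of order $\sqrt{r(\CC)/N}\vee r(\CC)/N$, where $r(\CC)=\Tr(\CC)/\|\CC\|$ \cite{KL}. Banded matrices were studied in \cite{BL}, and their minimax rate was found in \cite{CZZ}. The paper \cite{ACSW} treats banded and sparse operators, and asks about further structural assumptions. Later work covers lattice-indexed data \cite{SCQ}, and \cite{AS} studies thresholding for nonstationary processes. These structured results exploit the smallness of most entries of the kernel.

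\subsubsection{Covariance estimation: Multiscale methods}
Scale-dependent localization was proposed for data assimilation in \cite{BS}. Harbrecht, Herrmann, Kirchner and Schwab \cite{HHKS} taper pseudodifferential covariances in wavelet coordinates and analyze a multilevel Monte Carlo estimator. The closest work is by Armstrong, Damle and Otto \cite{ADO}, who regularize the sample covariance by imposing hierarchical rank structure. Our estimator belongs to the same family, and we do not claim the idea of smoothing the far field as new. Our contribution is the sharp operator-norm theory. To our knowledge, no minimax rate was known for these classes. Multiscale ideas have also been used for precision estimation \cite{CS1} and operator regression \cite{CS2}, which are different statistical problems.

\subsubsection{Singular integrals}
We use the nonstandard form of Beylkin, Coifman and Rokhlin \cite{BCR}, with the piecewise polynomial spaces of Alpert \cite{Alpert}. The special role of $\CC1$ comes from the $T(1)$ theorem of David and Journ\'e \cite{DJ}, which \cite{BCR} use to control truncation errors across scales. The correction in Section \ref{sec:T1} subtracts a paraproduct, as in Figiel's martingale proof of that theorem \cite{Figiel}.

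\subsection{Main contributions and outline}
\begin{itemize}
\item Section \ref{sec:main} studies long-range covariance operators. Theorem \ref{thm:oracle} shows that the bias and variance of the individual scales add in quadrature. Theorems \ref{thm:upper} and \ref{thm:lower} give matching upper and lower bounds in all three regimes. Theorem \ref{thm:pointwise} shows that pointwise estimators cannot attain them in general.
\item Section \ref{sec:T1} treats the critical case when $\CC1$ is known. Theorems \ref{thm:T1upper} and \ref{thm:T1lower} give matching bounds when $\CC1=0$, and Corollary \ref{cor} compares sample complexities.
\item Section \ref{sec:conclusions} lists open questions. The appendices contain the remaining proofs.
\end{itemize}

\subsection{Notation}
Let $D=[0,1]^d$, let $|x|$ be the maximum norm on $\R^d$, and let $a_+=\max\{a,0\}$. We write $\|\cdot\|$ for the norm of $L^2(D)$ and for the operator norm, and $\|\cdot\|_{L^p}$ for moments of random variables. The operator $f\otimes g$ maps $v$ to $\langle g,v\rangle f$. The dyadic cubes of side $2^{-j}$ in $D$ form the set $\DD_j$. For $K\in\DD_j$, the set $3K$ is the union of $K$ and the cubes of $\DD_j$ that touch it, and $\one_K$ is multiplication by the indicator of $K$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters $d,\alpha,s,M,L$, but never on $N$ or $\lambda$.

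\section{Estimating long-range covariance operators}\label{sec:main}

We observe independent copies $u_1,\dots,u_N$ of a centered, jointly measurable Gaussian process $u$ on $D$ with covariance function $k$ and covariance operator $\CC\ne0$. The sample covariance is $\hC=N^{-1}\sum_nu_n\otimes u_n$. The risk of an estimator $\tC$ is
\[
\risk(\tC,\CC):=\frac{(\E\|\tC-\CC\|^2)^{1/2}}{\|\CC\|}.
\]
Throughout, $\lambda=2^{-J}$ with $J\ge1$ an integer, and $r=\lambda^{-d}$.

\subsection{Upper bound}

Fix $\alpha>-d$ and $s\ge0$ with $\alpha+s>0$, and fix $M\ge1$. Set
\[
w(t):=\lambda^{\alpha_+}(\lambda+t)^{-d-\alpha}.
\]

\begin{assumption}\label{ass}
The covariance function satisfies:
\begin{enumerate}
\item[(i)] $|k(x,y)|\le M\|\CC\|\,w(|x-y|)$ for all $x,y\in D$.
\item[(ii)] For each cube $I\subset D$ of side $\ell\ge\lambda$ and each $y\in D$ with $t:=\mathrm{dist}(y,I)\ge\ell$, there is a polynomial $p$ of degree less than $s$ (with $p=0$ if $s=0$) such that
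\[
\sup_{x\in I}|k(x,y)-p(x)|\le M\|\CC\|\,(\ell/t)^s\,w(t).
\]
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (i) gives $r(\CC)\le M\lambda^{-d}$ if $\alpha\ge0$ and $r(\CC)\le M\lambda^{-(d+\alpha)}$ if $\alpha<0$. Condition (ii) follows from (i) when $s=0$. It asks for no regularity below the scale $\lambda$. For $\alpha=0$, the two conditions are the standard Calder\'on--Zygmund estimates, truncated at the scale $\lambda$.
\end{remark}

Fix an integer $L\ge0$; under Assumption \ref{ass} we take $L=\lfloor s\rfloor$. For $0\le j\le J$, let $P_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $L$ on each cube of $\DD_j$. Put $P_{J+1}:=\Id$ and
\[
Q_j:=P_{j+1}-P_j,\qquad S_j:=P_j+\tfrac12Q_j,\qquad 0\le j\le J.
\]
The $Q_j$ are mutually orthogonal projections. Both $Q_j$ and $S_j$ commute with $\one_K$ when $K\in\DD_i$ and $i\le j$. Telescoping $P_{j+1}\CC P_{j+1}-P_j\CC P_j$ gives
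\begin{equation}\label{eq:ns}
\CC=P_0\CC P_0+\sum_{j=0}^J(R_j+R_j^*),\qquad R_j:=Q_j\CC S_j.
\end{equation}
The near field and far field of an operator $A$ at level $i$ are
\[
\Near_iA:=\sum_{K\in\DD_i}\one_KA\one_{3K},\qquad \Far_iA:=A-\Near_iA.
\]
Note that $\Far_0A=0$. Given integers $\bh=(h_0,\dots,h_J)$ with $0\le h_j\le j$, put $i_j:=j-h_j$ and define
\begin{equation}\label{eq:est}
\hC_\bh:=P_0\hC P_0+\sum_{j=0}^J(\widehat R_j+\widehat R_j^*),\qquad \widehat R_j:=Q_j(\Near_{i_j}\hC)S_j.
\end{equation}
Thus the scale $2^{-j}$ is localized with radius $2^{h_j}2^{-j}$.

\begin{remark}
Summation by parts gives $\hC_\bh=\Near_{i_J}\hC+\sum_{j=1}^JP_j(\Near_{i_{j-1}}\hC-\Near_{i_j}\hC)P_j$. When $h_j=\min\{j,h\}$, the estimator therefore keeps the sample covariance near the diagonal, and at distance $t$ replaces it by a polynomial fit on cubes of side about $2^{-h}t$. It need not be positive semidefinite, but taking its positive part at most doubles the error.
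\end{remark}

Our first result makes no assumption on decay or smoothness.

\begin{theorem}\label{thm:oracle}
Suppose that $\sup_xk(x,x)\le Mr\|\CC\|$, that $N\ge\log r$, and that $2^{dh_j}\le2^dN$ for all $j$. Then
\[
\risk(\hC_\bh,\CC)^2\lesssim\sum_{j=0}^J\Big(b_j^2+\frac{2^{dh_j}}N\Big),\qquad b_j:=\frac{\|(\Id-P_j)\Far_{i_j}\CC\|}{\|\CC\|}.
\]
\end{theorem}

Each summand is a single-scale trade-off between bias and variance of the kind found in \cite{CZZ,ACSW}. Under Assumption \ref{ass}, we set $\tau:=2s+d+\alpha+\alpha_+$, which exceeds $d$, and choose
\begin{equation}\label{eq:radii}
h_j:=\min\Big\{j,\ \Big\lceil\frac{(\log_2N-2\alpha_+(J-j))_+}{\tau}\Big\rceil\Big\}.
\end{equation}
Define
\[
\varepsilon_*:=\begin{cases}
N^{-\frac{\alpha+s}{2(\alpha+s)+d}}+\sqrt{\log r/N}&\text{if }\alpha>0,\\[3pt]
\sqrt{\log r}\;N^{-\frac s{2s+d}}&\text{if }\alpha=0,\\[3pt]
N^{-\frac s{2s+d+\alpha}}&\text{if }-d<\alpha<0.
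\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold. Let $N\ge2$, and if $\alpha\ge0$ let also $N\ge\log r$. With the choice \eqref{eq:radii},
\[
\risk(\hC_\bh,\CC)\lesssim\varepsilon_*.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:upper}. The main difficulty is to add up the scales without loss. The triangle inequality would lose a factor $\sqrt{\log r}$ at $\alpha=0$. A union bound over locations, applied separately at each scale, would give the term $\log r/\sqrt N$ in place of $\sqrt{\log r/N}$. We instead bound the stochastic error by the largest sum of squared local errors along a chain of cubes shrinking to a point. These local errors are dependent. After decoupling, however, the orthogonality of the $Q_j$ makes the square root of each sum a Lipschitz function whose constant does not grow with the length of the chain. The union bound is then paid only once.

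\begin{remark}
Theorem \ref{thm:oracle} also recovers \eqref{eq:banded} on the class of \cite{ACSW} with tails $m^{-\alpha}$. Take $\lambda\asymp r(\CC)^{-1/d}$. The Schur test gives $\|\Far_i\CC\|\lesssim(2^i\lambda)^\alpha\|\CC\|$, which is the only bias estimate that the proof of Theorem \ref{thm:upper} uses when $s=0$.
\end{remark}

\subsection{Lower bound}\label{ssec:lower}

Let $\F(\alpha,s,\lambda,M)$ be the class of covariance operators satisfying Assumption \ref{ass}.

\begin{theorem}\label{thm:lower}
There are $M_0$ and $\lambda_0$, depending only on $(d,\alpha,s)$, with the following property. Let $M\ge M_0$, $\lambda\le\lambda_0$ and $2\le N\le r$, and if $\alpha\ge0$ let also $N\ge\log r$. Then
\[
\inf_{\tC}\sup_{\CC\in\F(\alpha,s,\lambda,M)}\frac{\E\|\tC-\CC\|}{\|\CC\|}\gtrsim\min\{1,\varepsilon_*\}.
\]
\end{theorem}

The zero estimator has risk one, so Theorems \ref{thm:upper} and \ref{thm:lower} together determine the minimax rate. The proof uses two tools, established in Appendix \ref{app:lower}. The first is a form of Assouad's method in which perturbations at many scales are all detected by one test function $f$.

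\begin{proposition}\label{prop:assouad}
Let $\CC_0$ be a covariance operator of finite rank with $\|\CC_0\|=1$, and let $\cA$ be a finite set. Let $(\psi_a)_{a\in\cA}$ be orthonormal with $\CC_0\psi_a=\sigma^2\psi_a$, where $\sigma>0$. Let $g_a$ be unit vectors with $\CC_0g_a=g_a$. Let $\|f\|\le1$, with $\langle\psi_a,f\rangle=0$ and $\langle g_a,f\rangle>0$ for all $a$. For $\theta\in\{-1,1\}^{\cA}$ set
\[
U_\theta:=\epsilon\sum_a\theta_a\,\psi_a\otimes g_a,\qquad\CC_\theta:=\CC_0+\sigma(U_\theta+U_\theta^*).
\]
Suppose that $\|U_\theta\|\le1/4$ for all $\theta$ and that $0<\epsilon\le c_0/\sqrt N$, where $c_0$ is a small universal constant. Then each $\CC_\theta$ is a covariance operator with $1/2\le\|\CC_\theta\|\le3/2$, and
\[
\inf_{\tC}\max_\theta\E_\theta\|\tC-\CC_\theta\|\ge\frac{\sigma\epsilon}4\Big(\sum_a\langle g_a,f\rangle^2\Big)^{1/2}.
\]
\end{proposition}

The second tool checks membership in the class. For $\lambda\le\ell\le t\le1$, call a kernel $\kappa$ an \emph{$(a,\ell,t)$-bump} if it vanishes for $|x-y|>c_1t$ and satisfies $|\partial_x^\mu\kappa|\le c_1at^{-d}\ell^{-|\mu|}$ for all derivatives of order $|\mu|\le\lceil s\rceil$. Here $c_1$ depends only on $d$ and $s$.

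\begin{lemma}\label{lem:bump}
Let $\CC$ be a covariance operator with $\|\CC\|\asymp1$ whose kernel is a finite sum of $(a_q,\ell_q,t_q)$-bumps. Suppose that the $t_q$ are powers of two, each occurring at most three times, and that
\begin{equation}\label{eq:bump}
a_q(t_q/\ell_q)^s\lesssim\lambda^{\alpha_+}t_q^{-\alpha}.
\end{equation}
Then $\CC\in\F(\alpha,s,\lambda,M_0)$, with $M_0$ depending only on $(d,\alpha,s)$ and the implied constants.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\varphi$ and $\psi$ be the scaling function and one of the wavelets of a compactly supported orthonormal wavelet basis of $L^2(\R^d)$ of class $C^{\lceil s\rceil+1}$, with $\int\varphi=1$ and $\int\psi=0$ \cite{Daub}. Write $\psi_{j,z}=2^{jd/2}\psi(2^j\cdot-z)$, and likewise $\varphi_{j,z}$. Let
\[
Z_j:=\{z\in\Z^d:2^{-j}z\in[\tfrac14,\tfrac34)^d\},\qquad |Z_j|=2^{(j-1)d}\quad(j\ge2).
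\]
Let $\Pi$ be the projection onto the span of those $\varphi_{J,z}$ that are supported in $D$. There is a constant $j_0\ge2$ such that, for $j_0\le j<J$ and $z\in Z_j$, the functions $\varphi_{j,z}$ and $\psi_{j,z}$ are supported in $[\frac18,\frac78]^d$ and lie in the range of $\Pi$.

Put $h=\lceil\tau^{-1}\log_2N\rceil$ and $m=2^h\asymp N^{1/\tau}$. Since $N\le r$ and $\tau>d$, we have $J-h-j_0-1\gtrsim J$ for small $\lambda$. Below we choose a set of levels $\JJ\subset\{j_0+h,\dots,J-1\}$ with $|\JJ|m^d\lesssim N$. We apply Proposition \ref{prop:assouad} with $\epsilon=c/\sqrt N$ and
\[
\cA=\{(j,z):j\in\JJ,\ z\in Z_j\},\qquad\psi_a=\psi_{j,z},\qquad g_a=\varphi_{j-h,\lfloor z/m\rfloor},\qquad f=1.
\]
For fixed $j$, the distinct $g_a$ are orthonormal and each occurs $m^d$ times. By Bessel's inequality, $\|U_\theta\|\le\epsilon(|\JJ|m^d)^{1/2}$, which is at most $1/4$ if $c$ is small. Also $\langle g_a,f\rangle^2=2^{-(j-h)d}$. The proposition therefore gives the lower bound
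\begin{equation}\label{eq:generic}
\inf_{\tC}\max_\theta\frac{\E_\theta\|\tC-\CC_\theta\|}{\|\CC_\theta\|}\gtrsim\sigma\sqrt{\frac{|\JJ|\,m^d}N}.
\end{equation}
The level-$j$ parts of $\sigma U_\theta$ and $\sigma U_\theta^*$ are $(\sigma\epsilon m^{d/2},2^{-j},m2^{-j})$-bumps. Since $\epsilon\lesssim m^{-\tau/2}$, they satisfy \eqref{eq:bump} as soon as
\begin{equation}\label{eq:check}
\sigma\,m^{-(\alpha+\alpha_+)/2}\lesssim\lambda^{\alpha_+}(m2^{-j})^{-\alpha}\qquad\text{for all }j\in\JJ.
\end{equation}

\paragraph{Case 1 ($\alpha>0$).}
Take $\CC_0=\Pi$, which is a $(1,\lambda,\lambda)$-bump, together with $\sigma=1$ and $\JJ=\{J-1\}$. Both sides of \eqref{eq:check} are of order $m^{-\alpha}$, and \eqref{eq:generic} is of order $N^{-(\alpha+s)/\tau}$.

For the logarithmic term, consider the operators
\begin{equation}\label{eq:fano}
\sum_{z\in Z_{J-1}}\psi_{J-1,z}\otimes\psi_{J-1,z}+\eta\,\psi_{J-1,z_0}\otimes\psi_{J-1,z_0},\qquad z_0\in Z_{J-1},
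\end{equation}
with $\eta=c\sqrt{\log r/N}\le1/2$. They are $(1,2\lambda,2\lambda)$-bumps at mutual distance $\eta$. The laws of the samples have pairwise Kullback--Leibler divergence $\lesssim N\eta^2$, and $\log|Z_{J-1}|\asymp\log r$. For small $c$, Fano's inequality \cite[Chapter 2]{Tsy} gives the lower bound $\gtrsim\sqrt{\log r/N}$.

\paragraph{Case 2 ($\alpha=0$).}
Take $\CC_0=\Pi$, $\sigma=1$ and $\JJ=\{J-q,\dots,J-1\}$, where $q=\min\{J-h-j_0,\lceil N/m^d\rceil\}$. Condition \eqref{eq:check} now holds at every level. The right side of \eqref{eq:generic} is of order $\min\{1,(Jm^d/N)^{1/2}\}\asymp\min\{1,\varepsilon_*\}$.

\paragraph{Case 3 ($\alpha<0$).}
Take $\JJ=\{j\}$ with $j=j_0+h$, let $\sigma^2=2^{j\alpha}\asymp m^\alpha$, and let
\[
\CC_0=\sum_{z\in Z_{j_0}}\varphi_{j_0,z}\otimes\varphi_{j_0,z}+\sigma^2\sum_{z\in Z_j}\psi_{j,z}\otimes\psi_{j,z}.
\]
The two sums are a $(1,2^{-j_0},2^{-j_0})$-bump and a $(2^{j\alpha},2^{-j},2^{-j})$-bump, and both satisfy \eqref{eq:bump}. Both sides of \eqref{eq:check} are of order one, and \eqref{eq:generic} is of order $(m^{d+\alpha}/N)^{1/2}\asymp N^{-s/\tau}$.

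In each case, Lemma \ref{lem:bump} shows that the operators used belong to the class.
\end{proof}

\subsection{Lengthscale, decay, and smoothness}

\begin{example}
Let $\varsigma>0$ be smooth on $D$ and let $F:D\to\R^d$ be smooth and bi-Lipschitz. Consider the nonstationary Cauchy kernel
\[
k(x,y)=\varsigma(x)\varsigma(y)\big(1+\|F(x)-F(y)\|_2^2/\lambda^2\big)^{-(d+\alpha)/2}.
\]
Testing on constants gives $\|\CC\|\gtrsim\lambda^{d+\alpha-\alpha_+}$, and each derivative costs a factor $(\lambda+|x-y|)^{-1}$. Hence Assumption \ref{ass} holds for every $s>(-\alpha)_+$, with $M$ independent of $\lambda$. Fix any $\eta>0$. For $\alpha>0$, our estimator achieves the error $N^{-1/2+\eta}+\sqrt{\log r/N}$, to be compared with \eqref{eq:banded}. For $\alpha<0$, it achieves $N^{-1/2+\eta}$ uniformly in $\lambda$, whereas by \cite{KL} the sample covariance needs $N\gtrsim\lambda^{-(d+\alpha)}$.
\end{example}

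These gains are not available to estimators that work entry by entry. Call an estimator \emph{pointwise} if its kernel is square integrable and has the form
\[
\tilde k(x,y)=G\big(x,y,(u_n(x),u_n(y))_{n\le N}\big)
\]
for a deterministic measurable function $G$. This includes tapering with any deterministic taper. It also includes thresholding at a level that is deterministic or is computed from the data at $x$ and $y$. It does not include rules tuned from the whole sample paths, such as the threshold used in \cite{ACSW}.

\begin{theorem}\label{thm:pointwise}
Let $M\ge M_0$ and $\lambda\le\lambda_0$, for suitable $M_0,\lambda_0$ depending on $(d,\alpha,s)$. Every pointwise estimator satisfies
\[
\sup_{\CC\in\F(\alpha,s,\lambda,M)}\risk(\tC,\CC)\gtrsim\begin{cases}N^{-\frac\alpha{2\alpha+d}}&\text{if }\alpha>0\text{ and }N\le r,\\1&\text{if }\alpha\le0\text{ and }N\le\lambda^{-(d+\alpha)}.\end{cases}
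\]
\end{theorem}

The exponents do not involve $s$. The proof is in Appendix \ref{app:pointwise}.

\section{Estimating critical covariance operators under a conservation law}\label{sec:T1}

In this section $\alpha=0$ and $s>0$. In Case 2 above, the perturbations at all scales add up when the operator is applied to the constant function. We now show that this is the only source of the multiplicative factor $\sqrt{\log r}$. Suppose that
\[
b(x):=(\CC1)(x)=\E\Big[u(x)\int_Du\Big]
\]
is known. The main example is a field with conserved total mass, for which the centered process has $\int_Du=0$ and so $b=0$.

\subsection{Upper bound}

Let $\mathsf E_if$ be the function equal to the mean $\langle f\rangle_K$ of $f$ on each $K\in\DD_i$. With the radii \eqref{eq:radii}, we correct each scale of \eqref{eq:est} so that it is exact on constants:
\[
\check R_jf:=\widehat R_jf-(\widehat R_j1-Q_jb)\,\mathsf E_{i_j}f,\qquad\check\CC:=P_0\hC P_0+\sum_{j=0}^J(\check R_j+\check R_j^*).
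\]

\begin{theorem}\label{thm:T1upper}
Let Assumption \ref{ass} hold with $\alpha=0$, let $\CC1=b$, and let $N\ge\max\{2,\log r\}$. Then
\[
\risk(\check\CC,\CC)\lesssim\sqrt{\log N}\;N^{-\frac s{2s+d}}+\sqrt{\frac{\log r}N}.
\]
\end{theorem}

The proof is in Appendix \ref{app:T1}. After the correction, the error at level $j$ acts essentially only on the Haar levels between $j-h_j$ and $j$. As a result, only about $\log N$ scales reinforce one another.

\subsection{Lower bound}

The remaining factor $\sqrt{\log N}$ cannot be removed.

\begin{theorem}\label{thm:T1lower}
Let $M\ge M_0$ and $\lambda\le\lambda_0$, for suitable $M_0,\lambda_0$ depending on $(d,s)$, and let $\log r\le N\le r$. Then
\[
\inf_{\tC}\ \sup_{\CC\in\F(0,s,\lambda,M),\ \CC1=0}\frac{\E\|\tC-\CC\|}{\|\CC\|}\gtrsim\sqrt{\log N}\;N^{-\frac s{2s+d}}+\sqrt{\frac{\log r}N}.
\]
\end{theorem}

\begin{proof}
The operators \eqref{eq:fano} belong to the class and annihilate constants, which gives the second term. For the first, keep the notation of the proof of Theorem \ref{thm:lower}. Let $j_1=j_0+h$ and $q=\min\{h,J-j_1-1\}\asymp\log N$, and take $\JJ=\{j_1+1,\dots,j_1+q\}$. Then $qm^d\lesssim N$. Let $\sigma=1$, and let $\CC_0$ be the projection onto the span of the $\psi_{j,z}$ with $j_1\le j\le j_1+q$ and $z\in Z_j$. It is a sum of $(1,2^{-j},2^{-j})$-bumps.

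Keep $\psi_a=\psi_{j,z}$, and change $g_a$ and $f$ as follows. For $a=(j,z)$, put $i=j-h\le j_1$, and let $Z(a)$ be the set of the $2^{(j_1-i)d}$ indices $z'\in Z_{j_1}$ with $\lfloor2^{i-j_1}z'\rfloor=\lfloor z/m\rfloor$. Set
\[
g_a=2^{-(j_1-i)d/2}\sum_{z'\in Z(a)}\psi_{j_1,z'},\qquad f=2^{-j_1d/2}\sum_{z'\in Z_{j_1}}\psi_{j_1,z'}.
\]
Then $\|f\|\le1$, $\langle\psi_a,f\rangle=0$ and $\langle g_a,f\rangle^2=2^{-id}$. For fixed $j$, the distinct $g_a$ are again orthonormal and each occurs $m^d$ times. Each $g_a$ is bounded by a multiple of $2^{id/2}$, is supported within $O(2^{-i})$ of $2^{-j}z$, and is smooth on the scale $2^{-j_1}\ge2^{-j}$. So the level-$j$ parts of $U_\theta$ and $U_\theta^*$ are bumps with the same parameters as before, and Lemma \ref{lem:bump} applies. All the wavelets have mean zero, so $\CC_\theta1=0$. Now \eqref{eq:generic} gives $(qm^d/N)^{1/2}\asymp\sqrt{\log N}\,N^{-s/(2s+d)}$.
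\end{proof}

\begin{corollary}\label{cor}
Let $\alpha=0$ and $M\ge M_0$, and fix a sufficiently small $\varepsilon>0$. As $\lambda\to0$, the least sample size for which the worst-case risk is at most $\varepsilon$ is
\begin{enumerate}
\item[(a)] of order $(\log r)^{1+d/(2s)}$ over $\F(0,s,\lambda,M)$;
\item[(b)] of order $\log r$ over the subclass with $\CC1=0$;
\item[(c)] larger than $r$ over $\F(0,s,\lambda,M)$ if only pointwise estimators are allowed.
\end{enumerate}
The implied constants may depend on $\varepsilon$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:upper}, \ref{thm:lower}, \ref{thm:pointwise}, \ref{thm:T1upper} and \ref{thm:T1lower}. The range $N<\log r$ in (a) and (b) is excluded because the minimax risk is nonincreasing in $N$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Off-diagonal smoothness can take the place of decay in covariance estimation. The errors of the individual scales add in quadrature, and at the critical decay rate the action of the operator on constants decides how many scales contribute. Several questions remain.
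\begin{enumerate}
\item Our radii depend on $(\alpha,s,\lambda)$. Theorem \ref{thm:oracle} suggests an oracle that a data-driven choice should match, but we have not proved adaptivity.
\item For fields with power-law spectra, one may prefer a loss that weights the scales, such as a Sobolev operator norm. It is natural to ask for which weights the critical behavior appears.
\item The variance bound uses Gaussian concentration jointly over all scales. We do not know whether the same rates hold under moment assumptions alone.
\end{enumerate}

\appendix
\section{Proofs of results in Section \ref{sec:main}}

\subsection{Long-range covariance operators: Upper bound}\label{app:upper}

By homogeneity we assume $\|\CC\|=1$. Write $\Delta:=\hC-\CC$. We use two standard facts about a matrix $G$ of independent standard Gaussians. The first is Gaussian concentration: if $F\ge0$ is $\Lambda$-Lipschitz in the Hilbert--Schmidt norm, then $\|F(G)\|_{L^p}\le\E F(G)+c\Lambda\sqrt p$ for $p\ge2$. The second is the Chevet--Gordon inequality \cite{Gordon}, $\E\|XGW\|\le\|X\|_\HS\|W\|+\|X\|\|W\|_\HS$. Together they give
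\begin{equation}\label{eq:chevet}
\big\|\,\|XGW\|\,\big\|_{L^p}\lesssim\|X\|_\HS\|W\|+\|X\|\|W\|_\HS+\sqrt p\,\|X\|\|W\|.
\end{equation}

\begin{lemma}\label{lem:square}
Let $(A_a,B_a)_{a\in\cA}$ be finitely many pairs of bounded operators. Suppose that $\sigma,\rho>0$ and $\nu_a\ge1$ satisfy
\[
\Big\|\sum_a\CC^{1/2}A_a^*A_a\CC^{1/2}\Big\|\le\sigma^2,\quad\|B_a\CC B_a^*\|\le\rho^2,\quad\Tr(A_a\CC A_a^*)\le\sigma^2\nu_a,\quad\Tr(B_a\CC B_a^*)\le\rho^2\nu_a.
\]
Let $\nu=\sum_a\nu_a$ and $\bar\nu=\max_a\nu_a$. Then, for $p\ge\max\{2,\log|\cA|\}$,
\[
\Big\|\Big(\sum_a\|A_a\Delta B_a^*\|^2\Big)^{1/2}\Big\|_{L^p}\lesssim\sigma\rho\sqrt{\frac{\nu+p}N}\,\Big(1+\sqrt{\frac{\bar\nu+p}N}\Big).
\]
\end{lemma}

\begin{proof}
Truncating the Karhunen--Lo\`eve expansion preserves the hypotheses, so by Fatou's lemma we may assume that $\CC$ has finite rank. The map $\Phi(T)=(\sum_a\|A_aTB_a^*\|^2)^{1/2}$ is a seminorm.

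We first decouple, as in \cite{LV}. Let $(u_n')$ be an independent copy of the sample, and put $v_n=(u_n+u_n')/\sqrt2$ and $v_n'=(u_n-u_n')/\sqrt2$. These are again two independent samples, and $u_n\otimes u_n-u_n'\otimes u_n'=v_n\otimes v_n'+v_n'\otimes v_n$. By Jensen's inequality,
\[
\|\Phi(\Delta)\|_{L^p}\le\frac2N\|\Psi\|_{L^p},\qquad\Psi:=\Big(\sum_a\|A_a\CC^{1/2}GW_a^*\|^2\Big)^{1/2},\qquad W_a:=B_a\CC^{1/2}G',
\]
where $G$ and $G'$ are independent standard Gaussian matrices with $N$ columns.

Condition on $G'$ and let $\omega=\max_a\|W_a\|$. For any matrix $H$,
\[
\sum_a\|A_a\CC^{1/2}HW_a^*\|^2\le\omega^2\sum_a\|A_a\CC^{1/2}H\|_\HS^2\le\omega^2\sigma^2\|H\|_\HS^2.
\]
Hence $\Psi$ is $\sigma\omega$-Lipschitz in $G$. Let $\omega_2=(\sum_a\|W_a\|_\HS^2)^{1/2}$. Applying \eqref{eq:chevet} with $p=2$ to each summand gives $\E_G\Psi\lesssim\sigma(\sqrt\nu\,\omega+\omega_2)$. Therefore
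\[
\|\Psi\|_{L^p}\lesssim\sigma(\sqrt\nu+\sqrt p)\,\|\omega\|_{L^p}+\sigma\|\omega_2\|_{L^p}.
\]
By \eqref{eq:chevet} and $|\cA|^{1/p}\le e$, we have $\|\omega\|_{L^p}\lesssim\rho(\sqrt N+\sqrt{\bar\nu}+\sqrt p)$. By concentration, $\|W_a\|_\HS$ has $L^p$ norm $\lesssim\rho\sqrt{\nu_a}(\sqrt N+\sqrt p)$. Minkowski's inequality in $L^{p/2}$ then gives $\|\omega_2\|_{L^p}\lesssim\rho\sqrt\nu(\sqrt N+\sqrt p)$, and the lemma follows.
\end{proof}

For $K\in\DD_{i_j}$ and a set of levels $\JJ\subset\{0,\dots,J\}$, define
\[
Y_{j,K}:=\|\one_KQ_j\Delta S_j\one_{3K}\|,\qquad Y(\JJ)^2:=\max_{I\in\DD_J}\ \sum_{j\in\JJ}\ \sum_{K\in\DD_{i_j}:\,I\subset3K}Y_{j,K}^2.
\]
Exchanging sum and integral shows that, for every $f\in L^2(D)$,
\begin{equation}\label{eq:carleson}
\sum_{j\in\JJ}\sum_{K\in\DD_{i_j}}Y_{j,K}^2\|\one_{3K}f\|^2\le Y(\JJ)^2\|f\|^2.
\end{equation}

\begin{lemma}\label{lem:chain}
Under the hypotheses of Theorem \ref{thm:oracle}, and with $p=2d(J+1)$,
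\[
\|Y(\JJ)\|_{L^p}^2\lesssim\frac1N\Big(J+\sum_{j\in\JJ}2^{dh_j}\Big).
\]
\end{lemma}

\begin{proof}
Fix $I\in\DD_J$. Apply Lemma \ref{lem:square} to the at most $3^d(J+1)$ pairs $a=(j,K)$ with $j\in\JJ$ and $I\subset3K$, taking $A_a=\one_KQ_j$ and $B_a=\one_{3K}S_j$. The $A_a$ are mutually orthogonal projections and the $B_a$ are contractions, so we may take $\sigma=\rho=1$.

We may also take $\nu_a\asymp2^{dh_j}$. For $j<J$, this is because $A_a$ and $B_a$ have rank $\lesssim2^{dh_j}$. For $j=J$, both traces are at most
\[
\Tr(\one_{3K}\CC\one_{3K})=\int_{3K}k(x,x)\,dx\lesssim r2^{-di_J}=2^{dh_J}.
\]
Since $\bar\nu+p\lesssim N$, the lemma gives the stated bound for each fixed $I$. Taking the maximum over the $r$ cubes $I$ costs a factor $r^{1/p}\le2$ in $L^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
By \eqref{eq:ns} and \eqref{eq:est},
\begin{equation}\label{eq:error}
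\hC_\bh-\CC=P_0\Delta P_0+\sum_{j=0}^J(X_j+X_j^*),\qquad X_j:=Q_j(\Near_{i_j}\Delta-\Far_{i_j}\CC)S_j.
\end{equation}
As $P_0$ has bounded rank, $\E\|P_0\Delta P_0\|^2\lesssim1/N$.

\textbf{Bias.} The $Q_j$ have orthogonal ranges and $Q_j=Q_j(\Id-P_j)$. Hence
\[
\Big\|\sum_jQ_j(\Far_{i_j}\CC)S_j\Big\|^2\le\sum_jb_j^2.
\]

\textbf{Variance.} By orthogonality and \eqref{eq:carleson},
\[
\Big\|\sum_jQ_j(\Near_{i_j}\Delta)S_jf\Big\|^2=\sum_j\sum_{K\in\DD_{i_j}}\|\one_KQ_j\Delta S_j\one_{3K}f\|^2\le Y(\{0,\dots,J\})^2\|f\|^2.
\]
Apply Lemma \ref{lem:chain}, and note that $J\le\sum_j2^{dh_j}$.
\end{proof}

\begin{lemma}\label{lem:far}
Let Assumption \ref{ass} hold and let $0\le i\le j\le J$. The kernel of $(\Id-P_j)\Far_i\CC$ is bounded in absolute value by a constant times
\[
\lambda^{\alpha_+}2^{-js}\,|x-y|^{-d-\alpha-s}\,\one\{|x-y|\ge2^{-i}\}.
\]
Consequently, $\|(\Id-P_j)\Far_i\CC\|\lesssim\lambda^{\alpha_+}2^{i\alpha}2^{-(j-i)s}$.
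\end{lemma}

\begin{proof}
Let $x\in I\subset K$ with $I\in\DD_j$ and $K\in\DD_i$. The kernel vanishes if $y\in3K$. Otherwise $t=\mathrm{dist}(y,I)\ge2^{-i}\ge2^{-j}$, so $t\le|x-y|\le2t$. On $I$, the projection $P_j$ is bounded in the supremum norm and reproduces the polynomial in Assumption \ref{ass}(ii). This gives the kernel bound. The norm bound follows from the Schur test, since $\alpha+s>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\tau>d$, the radii satisfy $2^{dh_j}\le2^dN$.

\textbf{The case $\alpha\ge0$.} Let $N_j=N2^{-2\alpha(J-j)}$. If $h_j=j$, then $b_j=0$. Otherwise $2^{h_j}\asymp\max\{1,N_j\}^{1/\tau}$, and Lemma \ref{lem:far} gives
\[
b_j^2\lesssim\frac{N_j}N\,2^{-2(\alpha+s)h_j}.
\]
Since $\tau=2(\alpha+s)+d$, in both cases $b_j^2+2^{dh_j}/N\lesssim(1+N_j^{d/\tau})/N$. Theorem \ref{thm:oracle} now yields
\[
\risk(\hC_\bh,\CC)^2\lesssim\frac{J+1}N+N^{-2(\alpha+s)/\tau}\sum_{j=0}^J2^{-2\alpha d(J-j)/\tau}.
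\]
The last sum is bounded if $\alpha>0$ and equals $J+1$ if $\alpha=0$.

\textbf{The case $\alpha<0$.} Here $h_j=\min\{j,h\}$ with $2^h\asymp N^{1/\tau}$. Fix $j$ and write $i=i_j$. Assumption \ref{ass}(i) and the Schur test give $\|\one_{3K}\CC\one_{3K}\|\lesssim2^{i\alpha}$ for $K\in\DD_i$, and also $\|\Near_j\CC\|\lesssim2^{j\alpha}$. Combining the latter with Lemma \ref{lem:far} for $\Far_j$ gives $\|Q_j\CC Q_j\|\lesssim2^{j\alpha}$.

Apply Lemma \ref{lem:square} to the single pair $(\one_KQ_j,\one_{3K}S_j)$, with $\sigma^2\asymp2^{j\alpha}$, $\rho^2\asymp2^{i\alpha}$, $\nu\asymp2^{dh_j}$ and $p=d(i+2)$. For $j<J$, the trace conditions hold by counting ranks. For $j=J$, they hold because $\int_{3K}k(x,x)\,dx\lesssim2^{J\alpha}2^{dh_J}$. Taking the maximum over the $2^{id}$ cubes $K$ costs a factor at most $2$ in $L^p$. So, by \eqref{eq:carleson} for one level,
\[
\big(\E\|Q_j(\Near_i\Delta)S_j\|^2\big)^{1/2}\lesssim(i+2)\,2^{(i+j)\alpha/2}\sqrt{\frac{2^{dh_j}}N}=(i+2)\,2^{i\alpha}\sqrt{\frac{2^{(d+\alpha)h_j}}N}.
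\]
For $j\le h$ we have $i=0$, there is no bias, and these bounds increase geometrically in $j$. For $j>h$ we have $i=j-h$, and the bias is $\lesssim2^{i\alpha}2^{-hs}$ by Lemma \ref{lem:far}. Both terms are then summable in $i$. The triangle inequality in \eqref{eq:error} gives
\[
\risk(\hC_\bh,\CC)\lesssim2^{-hs}+\sqrt{\frac{2^{(d+\alpha)h}}N}\asymp N^{-s/\tau}.\qedhere
\]
\end{proof}

\subsection{Long-range covariance operators: Lower bound}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:assouad}]
We have $\CC_\theta=\CC_0^{1/2}B_\theta\CC_0^{1/2}$, where $B_\theta=\Id+U_\theta+U_\theta^*$ has spectrum in $[1/2,3/2]$. This proves the first claim.

For matrices $B,B'$ with spectrum in this interval, the Kullback--Leibler divergence between $\mathcal N(0,B)$ and $\mathcal N(0,B')$ is at most a universal constant times $\|B-B'\|_\HS^2$. If $\theta$ and $\theta'$ differ in one coordinate, then $\|B_\theta-B_{\theta'}\|_\HS\le4\epsilon$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation when $c_0$ is small. So, for $\theta$ uniform, any estimator of $\theta_a$ errs with probability at least $1/4$.

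Let $v_a=\sigma^2\epsilon^2\langle g_a,f\rangle^2$ and $V=\sum_av_a$. Since $U_\theta^*f=0$, we have $\langle(\CC_\theta-\CC_0)f,\psi_a\rangle=\theta_a\sqrt{v_a}$. Let $\hat\theta_a$ be the sign of $\langle(\tC-\CC_0)f,\psi_a\rangle$. By Bessel's inequality,
\[
\|\tC-\CC_\theta\|\ge\Big(\sum_av_a\one\{\hat\theta_a\ne\theta_a\}\Big)^{1/2}\ge V^{-1/2}\sum_av_a\one\{\hat\theta_a\ne\theta_a\}.
\]
Averaging over the data and over $\theta$ gives $\sqrt V/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bump}]
Only bumps with $t_q\gtrsim\lambda+|x-y|$ contribute to $k(x,y)$, and each is $\lesssim\lambda^{\alpha_+}t_q^{-d-\alpha}$. The geometric sum gives condition (i).

For (ii), only bumps with $t_q\gtrsim t$ are nonzero on $I\times\{y\}$. Approximate such a bump by its Taylor polynomial of degree $\lceil s\rceil-1$ if $\ell\le\ell_q$ and $s>0$, and by zero otherwise. The error is
\[
\lesssim a_qt_q^{-d}(\ell/\ell_q)^s\lesssim\lambda^{\alpha_+}\ell^st_q^{-d-\alpha-s}.
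\]
Summing over $t_q\gtrsim t\ge\lambda$ gives (ii).
\end{proof}

\subsection{Pointwise estimators}\label{app:pointwise}

\begin{proof}[Proof of Theorem \ref{thm:pointwise}]
Fix a smooth function $e$ supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. For a dyadic cube $I$, let $e_I$ be the copy of $e$ rescaled to $I$ and multiplied by $\mathrm{Vol}(I)^{-1/2}$. Let $I^\circ$ be the concentric cube of half the side, on which $e_I$ is constant.

Let $m\ge4$ be a power of two with $m\lambda\le1/2$, and let $K,K'$ be adjacent dyadic cubes of side $m\lambda$. Put $v=\lambda^{\alpha_+-\alpha}$ and $a=vm^{-\alpha}$. For $\theta\in\{0,1\}$, let $\CC^\theta$ be the covariance operator of
\[
u=\sqrt v\sum_{I\in\DD_J}\xi_Ie_I+\sqrt a\,(\zeta e_K+\zeta'e_{K'}).
\]
Here the $\xi_I$ are independent standard Gaussians, and $(\zeta,\zeta')$ is an independent pair of standard Gaussians with correlation $\theta$. The kernel is the sum of a $(v,\lambda,\lambda)$-bump and an $(a,m\lambda,m\lambda)$-bump. For the choices of $m$ below, $\|\CC^\theta\|\asymp\max\{v,a\}\asymp1$, so both operators lie in the class by Lemma \ref{lem:bump}. Let $R=\max_\theta(\E_\theta\|\tC-\CC^\theta\|^2)^{1/2}$, which we may assume finite.

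Let $I$ and $I'$ range over the $q=(m/2)^d$ cubes of $\DD_J$ contained in $K^\circ$ and $(K')^\circ$, respectively. Let $\chi_I$ be the $L^2$-normalized indicator of $I^\circ$, and form the $q\times q$ matrix $\widetilde\Sigma_{II'}=\langle\chi_I,\tC\chi_{I'}\rangle$. The corresponding entries for $\CC^\theta$ all equal $\theta a(2m)^{-d}$. Testing against normalized constant vectors gives
\begin{equation}\label{eq:shift}
4^{-d}a\le2R+|\Gamma|,\qquad\Gamma:=\frac1q\sum_{I,I'}\big(\E_1\widetilde\Sigma_{II'}-\E_0\widetilde\Sigma_{II'}\big).
\end{equation}
Moreover, $\E_0\|\widetilde\Sigma\|^2\le R^2$.

Each $u_n$ is constant on $I^\circ$. Let $V_I\in\R^N$ collect these $N$ values, scaled to have unit variance. Since $\tC$ is pointwise, $\widetilde\Sigma_{II'}$ is a function of $(V_I,V_{I'})$. Under $\theta=0$, the families $(V_I)_I$ and $(V_{I'})_{I'}$ are independent. Under $\theta=1$, the vectors $V_I$ and $V_{I'}$ have the same marginals as before and have coordinatewise correlation $\varrho\le a/(vm^d)=m^{-d-\alpha}$. By Mehler's formula, the likelihood ratio of the pair is
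\[
\mathcal L_{II'}=\sum_{\mu\in\Z_{\ge0}^N}\varrho^{\mu_1+\dots+\mu_N}H_\mu(V_I)H_\mu(V_{I'}),
\]
where the $H_\mu$ are the orthonormal Hermite polynomials. Thus $\Gamma=q^{-1}\sum_{I,I'}\E_0[\widetilde\Sigma_{II'}(\mathcal L_{II'}-1)]$.

\textbf{The case $\alpha>0$.} Take the least power of two $m\ge4$ with $m^{2\alpha+d}\ge N$. Since $N\le r$, we have $m\lambda\le1/2$ for small $\lambda$. Then $N\varrho^2\le m^{-d}$, so $\E_0(\mathcal L_{II'}-1)^2=(1-\varrho^2)^{-N}-1\lesssim m^{-d}$. By the Cauchy--Schwarz inequality,
\[
|\Gamma|\lesssim m^{-d/2}\big(\E_0\|\widetilde\Sigma\|_\HS^2\big)^{1/2}\le m^{-d/2}\sqrt q\,R\le R.
\]
Now \eqref{eq:shift} gives $R\gtrsim a\asymp N^{-\alpha/(2\alpha+d)}$.

\textbf{The case $\alpha\le0$.} Take $m=1/(2\lambda)$, so that $a\asymp1$. Then $N\varrho\le2^d$, and $\varrho\le1/2$ for small $\lambda$. Under $\theta=0$, the vectors $\mathbf H_\mu=(H_\mu(V_I))_I$ and $\mathbf H_\mu'=(H_\mu(V_{I'}))_{I'}$ are independent, and each has mean squared length $q$. Hence $|\E_0[\mathbf H_\mu^\top\widetilde\Sigma\mathbf H_\mu']|\le qR$. Summing over $\mu\ne0$ gives
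\[
|\Gamma|\le\big((1-\varrho)^{-N}-1\big)R\lesssim R.
\]
Now \eqref{eq:shift} gives $R\gtrsim1$.
\end{proof}

\section{Proofs of results in Section \ref{sec:T1}}\label{app:T1}

\begin{proof}[Proof of Theorem \ref{thm:T1upper}]
Assume $\|\CC\|=1$. Here $h_j=\min\{j,h\}$, where $h=\lceil\log_2N/(2s+d)\rceil\ge1$, and we put $m=2^h$. Let $X_j=\widehat R_j-R_j$ as in \eqref{eq:error}, and let $\check X_j=\check R_j-R_j$. Since $S_j1=1$, we have $R_j1=Q_jb$. Therefore
\begin{equation}\label{eq:corrected}
\one_K\check X_jg=\one_KX_j(g-\langle g\rangle_K),\qquad K\in\DD_{i_j}.
\end{equation}
In particular, $\check X_j$ maps into the range of $Q_j$, annihilates constants, and satisfies $\check X_j=\check X_jP_{j+1}$.

Let $K'=K+2^{-i_j}z\in\DD_{i_j}$ with $z\in\Z^d$. By the definition of $Y_{j,K}$ and the kernel bound in Lemma \ref{lem:far},
\begin{equation}\label{eq:blocks}
\|\one_KX_j\one_{K'}\|\lesssim\begin{cases}Y_{j,K}&\text{if }|z|\le1,\\m^{-s}|z|^{-d-s}&\text{if }|z|\ge2.\end{cases}
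\end{equation}
The second case arises only when $i_j>0$, and then $h_j=h$.

Split the levels into windows $\JJ_q=\{0\le j\le J:qh\le j<(q+1)h\}$, and set
\[
\Theta^2:=hm^{-2s}+\max_qY(\JJ_q)^2.
\]
There are at most $J+1$ windows, so Lemma \ref{lem:chain} gives
\[
\E\Theta^2\lesssim hm^{-2s}+\frac{hm^d+J}N\lesssim(\log N)\,N^{-\frac{2s}{2s+d}}+\frac{\log r}N.
\]
It remains to prove the deterministic inequality
\begin{equation}\label{eq:goal}
\Big\|\sum_j\check X_jf\Big\|^2=\sum_j\|\check X_jf\|^2\lesssim\Theta^2\|f\|^2.
\end{equation}
Let $\delta_l=\mathsf E_{l+1}-\mathsf E_l$ for $l\ge0$. These are mutually orthogonal projections, and $f=\langle f\rangle_D+\sum_l\delta_lf$.

\textbf{Step 1: One window.}
We have $\|\one_{K'}(g-\langle g\rangle_K)\|\le\|\one_{K'}g\|+\|\one_Kg\|$. By \eqref{eq:corrected}, \eqref{eq:blocks} and the summability of $|z|^{-d-s}$,
\[
\|\check X_jg\|^2\lesssim\sum_{K\in\DD_{i_j}}Y_{j,K}^2\|\one_{3K}g\|^2+m^{-2s}\|g\|^2.
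\]
Summing over a window and using \eqref{eq:carleson} gives
\begin{equation}\label{eq:window}
\sum_{j\in\JJ_q}\|\check X_jg\|^2\lesssim\Theta^2\|g\|^2.
\end{equation}
In particular, $\|\check X_j\|\lesssim\Theta$. This settles the term $j=J$ in \eqref{eq:goal}, and we assume $j<J$ from now on.

\textbf{Step 2: Coarse inputs.}
Let $0\le l<j-h$, so that $i_j=j-h$. Extend $g=\delta_lf$ by zero to $\R^d$. It is constant on the dyadic cubes of side $2^{-l-1}$, and hence on those of side $2^{-i_j}$. With $\eta=\min\{s,1\}/2$, for all $y\in\R^d$,
\[
\|g(\cdot+y)-g\|_{L^2(\R^d)}\lesssim\min\{1,(2^l|y|)^{1/2}\}\|g\|\le(2^l|y|)^\eta\|g\|.
\]
For $K'=K+2^{-i_j}z$, we have $\|\one_{K'}(g-\langle g\rangle_K)\|=\|\one_K(g(\cdot+2^{-i_j}z)-g)\|$, which vanishes for $z=0$. For $z\ne0$, the bound \eqref{eq:blocks} is $\lesssim\Theta|z|^{-d-s}$. By \eqref{eq:corrected} and Minkowski's inequality,
\[
\|\check X_j\delta_lf\|\lesssim\Theta\sum_{z\ne0}|z|^{-d-s}\,(2^{l-i_j}|z|)^\eta\,\|\delta_lf\|\lesssim\Theta\,2^{-\eta(j-h-l)}\|\delta_lf\|.
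\]

\textbf{Step 3: Fine inputs.}
Let $l>j$. If $g$ is a polynomial of degree at most $L$ on each cube of $\DD_{j+1}$, then the Poincar\'e inequality on the cubes of $\DD_l$ and the inverse inequality for polynomials give $\|\delta_lg\|\lesssim2^{j-l}\|g\|$. By duality, $\|P_{j+1}\delta_l\|\lesssim2^{j-l}$. Since $\check X_j=\check X_jP_{j+1}$,
\[
\|\check X_j\delta_lf\|\lesssim\Theta\,2^{-(l-j)}\|\delta_lf\|.
\]

\textbf{Step 4: Summation.}
Let $f_q$ be the sum of the $\delta_lf$ over $l\ge0$ with $(q-1)h\le l<(q+1)h$. Then $\sum_q\|f_q\|^2\le2\|f\|^2$. For $j\in\JJ_q$, the function $f_q$ contains every level $l$ with $j-h\le l\le j$. By Steps 2 and 3,
\[
\|\check X_jf\|\lesssim\|\check X_jf_q\|+\Theta\sum_{l<j-h}2^{-\eta(j-h-l)}\|\delta_lf\|+\Theta\sum_{l>j}2^{-(l-j)}\|\delta_lf\|.
\]
Square this and sum over $j$. The first term contributes $\lesssim\Theta^2\|f\|^2$ by \eqref{eq:window}. The other two are convolutions of the sequence $(\|\delta_lf\|)_l$ with summable sequences, so they contribute $\lesssim\Theta^2\|f\|^2$ by Young's inequality. This proves \eqref{eq:goal}.

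Finally, $\check\CC-\CC=P_0\Delta P_0+\sum_j(\check X_j+\check X_j^*)$ and $\E\|P_0\Delta P_0\|^2\lesssim1/N$, which completes the proof.
\end{proof}

\end{document}
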